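# SCHEDULING ON UNIFORM PROCESSORS: THE OPTIMAL NUMBER OF INTEGRAL VARIABLES AND A CONDITIONAL LOWER BOUND FOR APPROXIMATION SCHEMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number τ of distinct speeds affects the cost of approximating the makespan on uniform processors within a factor 1+ε. First, we consider relaxations by a constant number (depending on ε) of mixed integer linear programs (MILPs) in which the job multiplicities occur only in the right-hand side. We prove unconditionally that $\Theta((1/\epsilon)\min\{\tau,\log(1/\epsilon)\})$ integral variables are necessary and sufficient. This separates uniform from identical processors in that model. Second, we show that, unless Subset Sum has a subexponential algorithm, the exponent of the best known running time $2^{O((1/\epsilon)\log(1/\epsilon))}+O(n)$ is optimal up to a factor $2^{O(\log^*(1/\epsilon))}$. Under the same assumption, no scheme runs in time $2^{O(1/\epsilon)}poly(|I|)$.

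**Key words.** approximation schemes, scheduling, mixed integer programming, lower bounds

**AMS subject classifications.** 90B35, 90C11, 68W25, 68Q17

## 1. Introduction

An instance $I$ of $Q||C_{max}$ consists of $n$ jobs with sizes $p_j$ and $m$ processors with speeds $s_i$. Each job must be assigned to one processor. A processor finishes at the total size of its jobs divided by its speed, and we minimize the latest finishing time, called the makespan. Its minimum is denoted by $OPT(I)$. Jobs and processors are listed explicitly.

Hochbaum and Shmoys [12] gave a polynomial time approximation scheme for this problem. Jansen [13] obtained an efficient scheme (EPTAS) with running time $2^{O((1/\epsilon^2)\log^3(1/\epsilon))}+poly(n)$. It enumerates a constant number of MILPs, each with $O((1/\epsilon)\log^2(1/\epsilon))$ integral variables. Integrality is imposed only on a window of speeds of ratio $poly(1/\epsilon)$, because rounding errors on slower processors can be moved to the fastest ones. This window covers $\Theta(\log(1/\epsilon))$ binary orders of magnitude. We ask whether one has to pay for each of them.

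**Results.** Fix the processors, a list of job sizes, and a bound $n$ on the number of jobs. An instance is then a nonnegative integer vector $\nu$ of job multiplicities. An *ε-relaxation* is a finite family of MILPs of the form
$$By+Cz\le a+D\nu,\qquad y\text{ real},\quad z\text{ integral},$$
such that for every instance $\nu$:

- (R1) if $OPT(\nu)\le1$, then one of the MILPs is feasible;
- (R2) if one of the MILPs is feasible, then $OPT(\nu)\le1+\epsilon$.

The data $B,C,D,a$ may depend arbitrarily on ε, $n$, the processors, and the job sizes. There is no limit on the number of constraints or real variables. The formulation in [13] is of this kind if its placement of the constantly many huge jobs is counted as part of the enumeration.

THEOREM 1.1. *Let ε be sufficiently small, let $\tau\ge1$, and put $M=(1/\epsilon)\min\{\tau,\log(1/\epsilon)\}$. There are a function $f$ and an absolute constant $c>0$ such that the following hold.*

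*(a) For all processors with at most τ speeds, all job sizes, and all $n$, there is an ε-relaxation with at most $f(\epsilon)$ MILPs, each having $O(M)$ integral variables.*

*(b) For arbitrarily large $n$ there are processors with at most τ speeds and job sizes for which every ε-relaxation with at most $n^{cM}$ MILPs contains one with at least $cM$ integral variables.*

Thus identical processors need $\Theta(1/\epsilon)$ integral variables, and uniform processors need $\Theta((1/\epsilon)\log(1/\epsilon))$. The function $f$ is large, so part (a) does not give a faster algorithm.

Our second result concerns arbitrary algorithms. By *Subset Sum of size $k$* we mean deciding whether some subset of $k$ given integers in $[0,2^k)$ has a given sum. Logarithms are binary, and $\log^*$ is the iterated logarithm.

THEOREM 1.2. *There is a constant $c_0$ with the following property. Let $k$ be sufficiently large, let $1\le R\le\log k$ and $1\le\tau\le(\log k)/8$ be integers, and put*
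$$1/\epsilon=\big\lceil (R\,2^{\log^*k})^{c_0}\,k/\tau\big\rceil .$$
*A Subset Sum instance of size $k$ can be transformed in time $2^{O(k/R)}$ into an instance $I$ of $Q||C_{max}$ with at most τ speeds, such that $OPT(I)\le1$ if the answer is yes and $OPT(I)>1+\epsilon$ otherwise.*

COROLLARY 1.3. *There is a constant $C$ such that an approximation scheme for $Q||C_{max}$ with running time*
$$2^{O\left((1/\epsilon)\log(1/\epsilon)/C^{\log^*(1/\epsilon)}\right)}\,poly(|I|)$$
*would solve Subset Sum of size $k$ in time $2^{o(k)}$. A scheme with running time $2^{O((1/\epsilon)\log^{1-\eta}(1/\epsilon))}poly(|I|)$ for some $0<\eta\le 1$ would solve it in time $2^{O(k/\log^{\eta'}k)}$ for some $\eta'>0$.*

An EPTAS for identical processors appears in Alon et al. [1]. For uniform processors, the exponent of [13] was reduced to $O((1/\epsilon)\log^4(1/\epsilon))$ by Jansen, Klein, and Verschae [15], and further by Berndt et al. [2]. Recently Jansen [14] reached the running time $2^{O((1/\epsilon)\log(1/\epsilon))}+O(n)$, which Corollary 1.3 nearly matches.

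The best earlier lower bound in the literature is due to Chen, Jansen, and Zhang [7]. It excludes the exponent $(1/\epsilon)^{1-\eta}$ under the exponential time hypothesis (ETH). Both [2] and [14] note that this leaves a linear exponent open. A refutation of ETH has recently been claimed, as reported in [8], so we state our result as a reduction. ETH implies that Subset Sum has no $2^{o(k)}$ algorithm (see [16]). We know of neither a converse implication nor such an algorithm.

The number of integral variables has also been studied for extended formulations of bounded size [6], and extension complexity has been studied for scheduling [20]. Those models differ from ours.

**Methods.** Both lower bounds use one construction. It simulates an integer program of constant bandwidth by job multiplicities. Each speed accommodates $\Omega(1/\epsilon)$ consecutive equations, and neighboring speeds exchange values through shared jobs. This works as long as the smallest job does not fit into the slack of the fastest processor, which allows $\Omega(\log(1/\epsilon))$ speeds.

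Theorem 1.1(b) then follows from an extension of the midpoint argument of Lubin, Vielma, and Zadik [17]. For part (a), we start from the MILP of [13] and replace the integrality of large variables by a lattice condition, following Gomory [10]. The condition counts jobs only in coarse size groups, as in the slot formulation of Buchem et al. [5].

Integer programs with small coefficients and a path-like structure are known to be NP-hard [4, 9]. However, the usual encoding of Subset Sum by repeated doubling needs $\Theta(k^2)$ variables, and we need almost linearly many. We enforce many binary choices by one quadratic equation. This uses an idea of Pardalos and Vavasis [18] and a form of the sawtooth expansion of the square used by Yarotsky [21]. We verify the equation by additions, using Bluestein's transform [3] in a recursion of the kind used for integer multiplication in [11]. This recursion is the only source of the $\log^*$ factor.

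**Organization of the paper.** Section 2 contains the common construction. We prove Theorem 1.1 in section 3, and Theorem 1.2 and Corollary 1.3 in section 4.

## 2. From layered systems to schedules

A *layered system* of length $\ell$ and width $w$ has the form
$$Ax=b,\qquad x_v\in\{0,\dots,H\}\text{ for every column }v.$$
Here $b$ is integral and $A$ has entries in $\{0,\pm1\}$. Rows and columns are divided into layers $0,\dots,\ell-1$, each with at most $w$ rows and $w$ columns. A column in layer $t$ has between one and three nonzero entries, all in rows of layers $t$ and $t+1$.

PROPOSITION 2.1. *Given $A$, $H\ge1$, and $\tau\ge1$, there are processors with at most τ speeds, job sizes, a number $\epsilon_0$ with*
$$1/\epsilon_0\le(2w)^{O(1)}(\ell/\tau+16^\tau),$$
*and an affine map $b\mapsto\nu(b)$ with integer coefficients such that the following hold for every integral $b$.*

*(i) If the system is feasible, then $\nu(b)\ge0$ and $OPT(\nu(b))\le1$.*

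*(ii) If $\nu(b)\ge0$ and $OPT(\nu(b))\le1+\epsilon_0$, then the system is feasible.*

*The number of jobs is independent of $b$ and lies between $H$ and $10\ell wH$, provided $A$ has a column. There are fewer processors than jobs. The sizes, speeds, and multiplicities are computable in time polynomial in τ and the encoding length of the system.*

**2.1. Modifying the system.** Replace the system by the equivalent system
$$Ax=b,\qquad -Ax'=-b,\qquad x-x'=0,$$
written $\hat Az=\hat b$. A copy of a row or column lies in the layer of its original. The *linking row* $x_v-x'_v=0$ lies in the layer of $v$. Each layer now has at most $3w$ rows, and each column has at most four nonzero entries.

Let $q=\lceil\ell/\tau\rceil$. A layer $t=sq+j$ with $0\le j<q$ has *class* $s<\tau$, and so do its rows and columns. Give each row $r$ a color $\chi(r)\in\{1,\dots,6w\}$ so that the colors within any two consecutive layers are distinct.

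Choose positive integers $e_1,\dots,e_{6w}$ that satisfy no integer relation $\sum\lambda_ie_i=0$ with $0<\sum|\lambda_i|\le128$. When they are chosen greedily, each vector λ excludes at most one value of the next number. Hence we may assume $e_i\le E:=(12w+1)^{128}$.

For a row $r$ of class $s$, put $g_r=16^{-s}e_{\chi(r)}$. Consecutive layers differ in class by at most one, so clearing denominators gives:

(P1) The numbers $g_r$ of two consecutive layers satisfy no integer relation $\sum\mu_rg_r=0$ with $0<\sum|\mu_r|\le8$.

Next we define weights $d_r$. An original row $r$ and its copy both get weight $g_r$. The linking row of $v$ gets weight $-\sum_rA_{rv}g_r$. For a row of class $s$, the weight is a multiple of $16^{-s-1}$ and has absolute value at most $3E\,16^{-s}$. Furthermore:

(P2) For every column $v$, the terms $\hat A_{rv}d_r$ with $\hat A_{rv}\ne0$ sum to zero, but no nonempty proper subset of them does.

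(P3) $\sum_r\hat b_rd_r=0$.

For the second part of (P2), note that the subset or its complement avoids the linking row, and apply (P1). The other statements follow directly from the definitions.

**2.2. Jobs and processors.** Put
$$\Lambda=400E,\quad \Delta=2^{16}E^2,\quad U=100\Delta(q+16^\tau),\quad u_s=16^{-s}U,\quad \epsilon_0=\frac1{3000U}.$$
The *base size* of layer $t=sq+j$ is $\pi_t=16^{-s}(U+j\Delta)$. Each row $r$ of this layer has two kinds of *row jobs*, $(r,0)$ and $(r,1)$, with sizes
$$p(r,\sigma)=\pi_t+\Lambda g_r+\sigma d_r .$$
The choice of constants gives
$$0<p(r,\sigma)-\pi_t\le16^{-s}\Delta/128,\qquad u_s<p(r,\sigma)<1.01u_s,\qquad u_s\ge1600\Delta. \tag{2.1}$$

Suppose row $r$ has $P_r$ entries $+1$ and $Q_r$ entries $-1$. We create $\hat b_r+Q_rH$ jobs $(r,1)$ and $P_rH-\hat b_r$ jobs $(r,0)$. Thus the row has exactly $H$ jobs per nonzero entry.

Each column $v$ has two patterns. The *on pattern* contains $(r,1)$ for every entry $\hat A_{rv}=1$ and $(r,0)$ for every entry $\hat A_{rv}=-1$. The *off pattern* makes the opposite choices. By (P2), both patterns have the same total size $c_v$.

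For a column $v$ of class $s$, we create $H$ processors of speed $10u_s$ and $H$ *filler jobs* of size $10u_s-c_v>5.9u_s$. These processors and fillers also have class $s$. This defines $\nu(b)$, and the bounds stated in Proposition 2.1 follow.

To prove (i), let $z$ be a solution. Give each processor of $v$ one filler of $v$. Add the on pattern to $z_v$ of these processors and the off pattern to the others. The number of jobs $(r,1)$ used is
$$\sum_{v:\hat A_{rv}=1}z_v+\sum_{v:\hat A_{rv}=-1}(H-z_v)=\hat b_r+Q_rH .$$
Hence exactly the available jobs are used, and the makespan is 1.

**2.3. Reading a solution from a schedule.** Consider a schedule of makespan at most $1+\epsilon_0$. A processor of class $s$ exceeds the load $10u_s$ by at most $16^{-s}/300$.

LEMMA 2.2. *Each processor holds exactly one filler, and this filler has the class of the processor. If the filler belongs to column $v$, then for every $t$ the processor holds as many row jobs of layer $t$ as $v$ has nonzero entries in layer $t$.*

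*Proof.* We locate the jobs of class $s$ by induction on $s$. Once a processor is known to hold a filler of column $v$ from its own class $s'$, we call it a processor of $v$. By (2.1), its other jobs have total size less than
$$\sum_{r:\hat A_{rv}\ne0}\pi_{t(r)}+16^{-s'-1}\Delta, \tag{2.2}$$
where $t(r)$ is the layer of $r$.

Assume that all jobs of classes below $s$ are placed as claimed. Consider a processor of a column with $a\le4$ nonzero entries in class $s$. Subtract its row jobs of earlier classes from (2.2). The room that remains is less than
$$1.01au_s+4\cdot1.01u_s/16+\Delta<(a+0.3)u_s. \tag{2.3}$$

By (2.3), no faster processor holds a filler of class $s$. A slower processor holds no job of class $s$ at all, since $(1+\epsilon_0)10u_s/16<u_s$. A processor of class $s$ holds at most one filler of class $s$. There are equally many such processors and fillers, so each holds exactly one.

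Now (2.3) applies to all processors of class at most $s$. Each holds at most its number $a$ of row jobs of class $s$. These numbers add up to the number of such jobs, so each holds exactly $a$.

We go through the layers $t$ of class $s$ in increasing order. For the last layer, the claim follows from the count just proved and the claim for the earlier layers.

For any other layer $t$, take a processor whose column has $a_0\ge1$ nonzero entries in layer $t$ and $a_1$ in layer $t+1$. This column has class at least $s-1$ and no entries in later layers. The processor holds $a_0+a_1$ row jobs of class $s$ from layers $t$ or later. By (2.2), their total size is less than
$$a_0\pi_t+a_1\pi_{t+1}+16^{-s}\Delta=(a_0-1)\pi_t+(a_1+1)\pi_{t+1}.$$
Therefore at least $a_0$ of them come from layer $t$. Summed over all processors, these lower bounds exhaust the jobs of layer $t$. So they are all tight, and no other processor holds such a job. ∎

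On a processor of a column $v$ of class $s$, both $c_v$ and the sizes of the row jobs are multiples of $16^{-s-2}$. This unit exceeds the permitted overload. Hence the row jobs have total size at most $c_v$. By (P3), the total size of all row jobs is
$$H\sum_vc_v+\sum_r\hat b_rd_r=H\sum_vc_v .$$
Thus every processor of $v$ holds row jobs of total size exactly $c_v$.

Compare these jobs with the off pattern of $v$. The base sizes cancel by Lemma 2.2. The terms $\Lambda g_r$ differ in total by a multiple of $400E\,16^{-s-1}$, while the terms $\sigma d_r$ differ by at most $24E\,16^{-s}=384E\,16^{-s-1}$. Both differences must therefore be zero.

By (P1), the processor holds exactly one job from each row of $v$. The rows in which it deviates from the off pattern satisfy $\sum\hat A_{rv}d_r=0$. By (P2), it holds either the off pattern or the on pattern.

Let $z_v$ be the number of processors of $v$ with the on pattern. Counting the jobs $(r,1)$ gives $\hat Az=\hat b$. This proves Proposition 2.1. ∎

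## 3. How many integral variables are needed?

**3.1. The lower bound.** Consider the layered system of width 2 whose layer $t$ is
$$x_{t,1}-x_{t,2}=0,\qquad x_{t,1}+x_{t,2}=b_t .$$
It is feasible exactly when every $b_t$ is even and lies in $[0,2H]$. We write $\nu(b)$ for the instance belonging to $b=(b_t)$.

Apply Proposition 2.1 with $\tau'=\min\{\tau,\lfloor\log(1/\epsilon)/8\rfloor\}$ speeds and length $\ell=\lfloor c_1\tau'/\epsilon\rfloor$. Since $16^{\tau'}\le\epsilon^{-1/2}$, a sufficiently small constant $c_1$ ensures $\epsilon_0\ge\epsilon$. Note that $\ell=\Omega(M)$. Let $H\ge20\ell$ be any power of two. The number $n$ of jobs then satisfies $H\le n\le H^2$.

Take an ε-relaxation with $F$ MILPs, each with at most $K$ integral variables. For every $a\in\{0,\dots,H-1\}^\ell$, condition (R1) provides an MILP with a solution $(y(a),z(a))$ for $\nu(2a)$. We claim that this MILP and the residue $z(a)\bmod H$ determine $a$.

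Suppose they agree for $a\ne a'$. Let $2^e$ be the largest power of two dividing all entries of $a'-a$. Then $2^{e+1}$ divides $H$. Form the convex combination of the two solutions with weight $2^{-e-1}$ on the second. Its $z$-part is integral. Since ν is affine, it solves the same MILP for $\nu(b)$, where
$$b=2a+(a'-a)/2^e .$$
This vector is integral, and $\nu(b)\ge0$ by convexity. By (R2) and Proposition 2.1(ii), the layered system is feasible for $b$. But $b$ has an odd entry, a contradiction.

It follows that $FH^K\ge H^\ell$. If $F\le n^{\ell/4}\le H^{\ell/2}$, then $K\ge\ell/2$. This proves Theorem 1.1(b). ∎

**3.2. The MILP relaxation.** Let $\delta=1/\lceil20/\epsilon\rceil$, and regard the speeds as capacities. Let $\gamma_0$ be the largest capacity and put $\gamma_i=2^{-i}\gamma_0$. *Block $i$* consists of the processors with capacity in $(\gamma_i/2,\gamma_i]$. Empty blocks are ignored.

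Round the capacities of block $i$ up to multiples of $\delta\gamma_i$, and let $S_i$ be their sum. Round the job sizes down to powers of $1+\delta$. Let $m_c$ be the number of processors of rounded capacity $c$. Let $n_p$ be the number of jobs of rounded size $p$, which is a linear function of ν.

For block $i$, a size is *small* if it is at most $\delta\gamma_i$ and *large* if it lies in $(\delta\gamma_i,\gamma_i]$. There are at most $T=O((1/\delta)\log(1/\delta))$ large sizes. A *configuration* $C$ of the block consists of one of its capacities and a multiset of large sizes that fits into it. Let $a(p,C)$ be the multiplicity of $p$ in $C$, and let $size(C)$ be the total size. Each block has at most $\Gamma=\Gamma(\delta)$ configurations.

As in [13], we use variables $x_C\ge0$ for configurations and $y_{p,i}\ge0$ for sizes $p$ that are small in block $i$:
$$\begin{aligned}
\sum_{C\text{ of capacity }c}x_C&=m_c&&\text{for all }c,\\
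\sum_Ca(p,C)x_C+\sum_iy_{p,i}&=n_p&&\text{for all }p,\\
\sum_{C\text{ in block }i}size(C)x_C+\sum_pp\,y_{p,i}&\le S_i&&\text{for all }i.
\end{aligned}$$
Here all these variables are real.

Let $L=O(\log(1/\delta))$ be the least integer with $2^{-L}(T+1/\delta)\le\delta$. Call the blocks $i\le L$ *fast* and the others *slow*. Let $h=h(\delta)$ be an integer threshold, specified below. For each configuration of a fast block, we either fix $x_C$ to one of the values $0,\dots,h-1$, or call $C$ *heavy* and require $x_C\ge h$. Each combination of choices gives one MILP, so there are at most $(h+1)^{\Gamma(L+1)}$ of them.

Divide the large sizes of a fast block $i$ into *groups* $(j\delta\gamma_i,(j+1)\delta\gamma_i]$. Let $u(C)\in\mathbb Z^{2/\delta}$ consist of the indicator vector of the capacity of $C$, followed by its number of jobs in each group. Choose a basis $v_1,v_2,\dots$ of the lattice generated by the vectors $u(C)$ of the heavy configurations of this block. We add the constraint
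$$\sum_{C\text{ heavy in block }i}x_C\,u(C)=\sum_jz_{i,j}v_j,\qquad z_{i,j}\in\mathbb Z. \tag{3.1}$$

The $z_{i,j}$ are the only integral variables. There are at most $(2/\delta)\min\{\tau,L+1\}=O(M)$ of them. A schedule of makespan at most 1 gives integral values $x_C$, and these satisfy (3.1) for the appropriate choices. Hence (R1) holds.

**3.3. Rounding the MILP solution.** We prove (R2) in four steps.

*Step 1: slow blocks.* In each slow block, pass to a basic solution with the same number of processors of each capacity and the same amount of each large size. It has at most $T+1/\delta$ positive variables $x_C$. Round them down. Over all slow blocks, the job amounts left over have total size at most
$$(T+1/\delta)\sum_{i>L}\gamma_i\le\delta\gamma_0 .$$
They are small for block 0, and we add them to the variables $y_{p,0}$. This is the rounding idea of [13].

*Step 2: assigning jobs to blocks.* For a fast block $i$, let $w_{p,i}=\sum a(p,C)x_C$, summed over its heavy configurations. All other configuration variables are now integral. Hence $\sum_iw_{p,i}+\sum_iy_{p,i}$ is integral for each $p$. By (3.1), the sum of $w_{p,i}$ over any group of block $i$ is integral as well.

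Round every $w_{p,i}$ and $y_{p,i}$ up or down so that these sums are preserved and every partial sum $\sum_{p\ge p'}y_{p,i}$ is also rounded up or down. This is possible because the index sets of the sums form two laminar families, and the incidence matrix of a union of two laminar families is totally unimodular [19, Chapter 41]. Denote the rounded values by $\hat w_{p,i}$ and $\hat y_{p,i}$.

By summation by parts, the total size of the small jobs of block $i$ grows by at most $\delta\gamma_i$. The total size of its large jobs grows by at most $T\gamma_i$, and only if the block has a heavy configuration. In that case $S_i\ge h\gamma_i/2$, so $T\gamma_i\le\delta S_i$ provided $h\ge2T/\delta$. Including Step 1, the jobs assigned to block $i$ have total size at most $(1+5\delta)S_i$.

*Step 3: heavy configurations.* Fix a fast block. By (3.1), the vector $\sum(x_C-\lfloor x_C\rfloor)u(C)$, summed over its heavy configurations, equals $\sum\lambda_Cu(C)$ for some integers $\lambda_C$. For a given δ, there are only finitely many possibilities for this integer vector and the list of vectors $u(C)$. We may therefore assume $|\lambda_C|\le B$ for an integer $B=B(\delta)$. Put
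$$D=\Gamma(B+1)/\delta+T,\qquad h=D+B+2T/\delta .$$

Use each heavy configuration on $\lfloor x_C\rfloor+\lambda_C\ge D$ processors. This preserves the number of processors of each capacity and the number of job slots in each group. Summed over all $p$, the number of slots of size $p$ differs from $\hat w_{p,i}$ by at most $D$.

Thus there are at most $D$ surplus slots. Each of their sizes occurs on at least $D$ processors, so we can choose the surplus slots on distinct processors. Give them to the surplus jobs of the same group, and fill all other slots with jobs of the correct size. Each load exceeds its rounded capacity by at most $\delta\gamma_i$.

*Step 4: small jobs.* Place each small job of block $i$ on a processor of that block whose load is below $(1+5\delta)c$, where $c$ is its rounded capacity. Such a processor exists by Step 2. All final loads are at most $(1+7\delta)c$.

Undoing the rounding of sizes and capacities gives makespan at most $(1+7\delta)(1+2\delta)(1+\delta)\le1+\epsilon$. This proves Theorem 1.1(a). ∎

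## 4. The reduction from Subset Sum

**4.1. Additive programs.** An *additive program* is a sequence of instructions on integer registers, which are initially zero. It has no branches or loops. The instructions are:

- guess an integer and store it in a register;
- store a given integer constant in a register;
- store the sum or difference of two distinct registers in a register;
- test that a register is nonnegative.

A run is *accepting* if all tests succeed. It is *β-bounded* if all values lie in $[-2^\beta,2^\beta]$. The *length* of a program is its number of instructions, and its *width* is its number of registers.

LEMMA 4.1. *Given β and a program of length $\ell$ and width $w$, one can construct a layered system of length $\ell+1$ and width $w+1$, with $H=2^{\beta+1}$, that is feasible exactly when the program has a β-bounded accepting run.*

*Proof.* Let the variable $x_{t,i}$ of layer $t$ represent the content of register $i$ after instruction $t$, increased by $2^\beta$. The rows of layer 0 are $x_{0,i}=2^\beta$.

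For $t\ge1$, every register that is not overwritten has the row $x_{t,i}-x_{t-1,i}=0$. An overwritten register has the row expressing the instruction, with the shifts moved to the right-hand side. A guess has no such row. A test adds the row $x_{t-1,i}-\sigma_t=2^\beta$, with a new variable $\sigma_t$ in layer $t$.

Each variable occurs in at most one row of its own layer and two rows of the next. Variables that occur in no row are deleted. ∎

Copying, adding a constant, and testing an equality or inequality take $O(1)$ instructions. Multiplication by a λ-bit constant takes $O(\lambda)$ instructions by Horner's rule. So does division with remainder by such a constant, since we can guess and test the quotient and the remainder. All these operations use $O(1)$ extra registers.

In particular, one register can store a list of λ-bit numbers as its digits. Appending or removing the last digit takes $O(\lambda)$ instructions.

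**4.2. How to square a number?**

LEMMA 4.2. *For every $k$, one can construct in time $poly(k)$ a subprogram of length $k\,2^{O(\log^*k)}$ and width $O(\log^*k)$ with the following properties. For each input $0\le X<2^k$ it has an $O(k)$-bounded accepting run, and every accepting run outputs $X^2$.*

*Proof.* For $k\le32$, guess one number $\xi_v\in\{0,1\}$ after another, for $0\le v<2^k$. Test that $\sum\xi_v=1$ and $\sum v\xi_v=X$, and output $\sum v^2\xi_v$.

For $k>32$, let $u=\lceil\log k\rceil$ and $d=\lceil k/u\rceil$. Write $X=F(2^u)$, where $F$ is a polynomial of degree less than $d$ with coefficients in $[0,2^u)$. The coefficients of $F^2$ are below $2^{3u}$. Fix a prime $P$ with $2^{3u}<P<2^{3u+1}$ and a primitive root $g$ modulo $P$. The residues $g^0,\dots,g^{2d-1}$ are distinct.

We first show how to evaluate a polynomial with coefficients $f_0,\dots,f_{2d-1}\in[0,P)$ at all these residues with $O(k)$ instructions and $O(1)$ registers. Since $ij=\binom{i+j}2-\binom i2-\binom j2$, we have
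$$\sum_if_ig^{ij}\equiv g^{-\binom j2}\sum_if'_ih_{i+j}\pmod P,$$
where $f'_i=f_ig^{-\binom i2}\bmod P$ and $h_t=g^{\binom t2}\bmod P$. Each $f'_i$ takes $O(u)$ instructions. With $B=2^{8u}$, compute
$$\Big(\sum_{i<2d}f'_iB^{2d-1-i}\Big)\Big(\sum_{t<4d}h_tB^t\Big).$$
The second factor is a constant with $O(k)$ bits, so this takes $O(k)$ instructions. No carries between digits occur, because $2dP^2<B$. Hence the digit at position $2d-1+j$ is $\sum_if'_ih_{i+j}$. Extracting a digit and finishing its evaluation takes $O(u)$ instructions.

The subprogram extracts the coefficients of $F$ and guesses a polynomial $G$ of degree less than $2d$ with coefficients in $[0,P)$. It evaluates both polynomials and tests
$$G(g^j)\equiv F(g^j)^2\pmod P\qquad(0\le j<2d).$$
The squares are computed recursively on numbers of $3u+1$ bits. The tests succeed exactly when $G\equiv F^2$ modulo $P$. By the bounds on the coefficients, this means $G=F^2$. The output is $G(2^u)$.

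The length satisfies $S(k)\le O(k)+2d\,S(3u+1)$, where $d(3u+1)=O(k)$. The recursion has depth $O(\log^*k)$. Each level multiplies the length per input bit by at most a constant and adds $O(1)$ registers. All values have $O(k)$ bits. ∎

**4.3. Many choices from one square.** Fix $\kappa\ge1$ and put $c_s=2^{\kappa+s-1}$. Consider integers satisfying
$$a_0=0,\qquad p_s,q_s\ge0,\qquad p_s+q_s=a_{s-1}+c_s,\qquad a_s=p_s-q_s\qquad(1\le s\le\kappa) \tag{4.1}$$
and
$$a_\kappa^2=\sum_{s=1}^\kappa(2c_sa_{s-1}+c_s^2). \tag{4.2}$$

LEMMA 4.3. *Every solution of (4.1) and (4.2) has $p_sq_s=0$ for all $s$. Conversely, for every $J\subseteq\{1,\dots,\kappa\}$ there is a solution with $p_s\ge2^\kappa$, $q_s=0$ for $s\in J$ and $p_s=0$, $q_s\ge2^\kappa$ for $s\notin J$. All its entries have absolute value below $2^{2\kappa}$.*

*Proof.* From (4.1) we get
$$a_s^2-a_{s-1}^2=2c_sa_{s-1}+c_s^2-4p_sq_s .$$
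Summing over $s$ shows that (4.2) is equivalent to $\sum_sp_sq_s=0$. All terms are nonnegative, which proves the first statement.

For the second, set the required one of $p_s,q_s$ to $a_{s-1}+c_s$ and the other to zero. By induction, $|a_{s-1}|\le(2^{s-1}-1)2^\kappa$, and hence $2^\kappa\le a_{s-1}+c_s\le(2^s-1)2^\kappa$. ∎

A program can guess and verify such a solution. It guesses and saves $a_\kappa$, and tests $|a_\kappa|<2^{2\kappa}$. For $s=\kappa,\dots,1$, it guesses $p_s,q_s\ge0$, tests $p_s-q_s=a_s$, and computes $a_{s-1}=p_s+q_s-c_s$. Along the way it accumulates $\sum_s2^{s-1}a_{s-1}$ by Horner's rule. Each step takes $O(1)$ instructions.

At the end it tests $a_0=0$ and (4.2). The right-hand side of (4.2) is $2^{\kappa+1}$ times the accumulated sum, plus a constant. For the left-hand side, apply Lemma 4.2 to $a_\kappa+2^{2\kappa}$ and subtract $2^{2\kappa+1}a_\kappa+2^{4\kappa}$. The total length is $\kappa\,2^{O(\log^*\kappa)}$.

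**4.4. Completing the reduction.**

*Proof of Theorem 1.2.* Let $W$ be the target, where we may assume $0\le W\le k2^k$. Put $\kappa=\lceil k/R\rceil$. Pad the input with zeros and split it into $R$ batches of κ numbers. Write each number with $R$ digits in base $2^\kappa$. The program keeps accumulators $Z_0,\dots,Z_{R-1}$, one for each digit position.

For each batch, run the program of section 4.3. At step $s$, let $\alpha_0,\dots,\alpha_{R-1}$ be the digits of the $s$th number of the batch. These are constants of the program. For each $i$, guess an integer ζ, test
$$0\le\zeta\le p_s,\qquad0\le\alpha_i-\zeta\le q_s,$$
and add ζ to $Z_i$.

If $p_s=0$, these tests force $\zeta=0$ for every $i$. If $q_s=0$, they force $\zeta=\alpha_i$ for every $i$. By Lemma 4.3, every accepting run therefore adds the digits of a subset of the input. Since $\alpha_i<2^\kappa$, every subset can be obtained in this way.

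Finally, test $\sum_iZ_i2^{\kappa i}=W$ digit by digit, propagating the carries by division with remainder. This takes $O(R\kappa)$ instructions.

The program has length $kR\,2^{O(\log^*k)}$ and width $R+O(\log^*k)$. For a no-instance it has no accepting run. For a yes-instance it has a β-bounded accepting run with $\beta=O(\kappa+\log k)=O(k/R)$.

Now apply Lemma 4.1 and Proposition 2.1. Since $16^\tau\le\sqrt k\le k/\tau$, we obtain $1/\epsilon_0\le(R\,2^{\log^*k})^{c_0}k/\tau$ for a suitable constant $c_0$. Hence $\epsilon\le\epsilon_0$. If $\nu(b)$ has a negative entry, the answer is no, and we output a fixed instance with makespan 3. Otherwise we list the $2^{O(k/R)}$ jobs and processors. ∎

*Proof of Corollary 1.3.* Use Theorem 1.2 with $\tau=\lfloor(\log k)/8\rfloor$. Run the scheme with accuracy ε, and answer yes exactly when the returned makespan is at most $1+\epsilon$. We have $poly(|I|)=2^{O(k/R)}$, $\log(1/\epsilon)=\Theta(\log k)$, and
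$$(1/\epsilon)\log(1/\epsilon)=O\big(k\,(R\,2^{\log^*k})^{c_0}\big).$$

For the first statement, take $R=2^{\log^*k}$ and $C=2^{2c_0+1}$. Since $\log^*(1/\epsilon)\ge\log^*k-1$, the total time is $2^{O(k/R)}=2^{o(k)}$.

For the second, take $\eta'=\eta/(2c_0+1)$ and $R=\lceil\log^{\eta'}k\rceil$. For large $k$ we have $R\ge2^{\log^*k}$. The exponent of the total time is therefore $O(kR^{2c_0}/\log^\eta k+k/R)=O(k/R)$. ∎

## REFERENCES

[1] N. Alon, Y. Azar, G. J. Woeginger, and T. Yadid, *Approximation schemes for scheduling on parallel machines*, J. Scheduling, 1 (1998), pp. 55–66.

[2] S. Berndt, H. Brinkop, K. Jansen, M. Mnich, and T. Stamm, *New support size bounds for integer programming, applied to makespan minimization on uniformly related machines*, arXiv:2305.08432, 2023.

[3] L. I. Bluestein, *A linear filtering approach to the computation of discrete Fourier transform*, IEEE Trans. Audio Electroacoust., 18 (1970), pp. 451–455.

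[4] M. Briański, A. Lassota, K. Pekárková, M. Pilipczuk, and J. Reuter, *On integer programs that look like paths*, arXiv:2510.22430, 2025.

[5] M. Buchem, L. Rohwedder, T. Vredeveld, and A. Wiese, *Additive approximation schemes for load balancing problems*, arXiv:2007.09333, 2020.

[6] A. Cevallos, S. Weltge, and R. Zenklusen, *Lifting linear extension complexity bounds to the mixed-integer setting*, in Proceedings of SODA, 2018.

[7] L. Chen, K. Jansen, and G. Zhang, *On the optimality of approximation schemes for the classical scheduling problem*, in Proceedings of SODA, 2014.

[8] A. Dhar, T. Randolph, and K. Węgrzycki, *Integer programming with polyhedral constraints on the image*, arXiv:2611.17311, 2026.

[9] F. Eisenbrand, C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Levin, and S. Onn, *An algorithmic theory of integer programming*, arXiv:1904.01361, 2019.

[10] R. E. Gomory, *On the relation between integer and noninteger solutions to linear programs*, Proc. Natl. Acad. Sci. USA, 53 (1965), pp. 260–265.

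[11] D. Harvey, J. van der Hoeven, and G. Lecerf, *Even faster integer multiplication*, J. Complexity, 36 (2016), pp. 1–30.

[12] D. S. Hochbaum and D. B. Shmoys, *A polynomial approximation scheme for scheduling on uniform processors: Using the dual approximation approach*, SIAM J. Comput., 17 (1988), pp. 539–551.

[13] K. Jansen, *An EPTAS for scheduling jobs on uniform processors: Using an MILP relaxation with a constant number of integral variables*, SIAM J. Discrete Math., 24 (2010), pp. 457–485.

[14] K. Jansen, *An EPTAS for makespan minimization on uniform machines*, arXiv:2612.07761, 2026.

[15] K. Jansen, K.-M. Klein, and J. Verschae, *Closing the gap for makespan scheduling via sparsification techniques*, arXiv:1604.07153, 2016.

[16] K. Jansen, F. Land, and K. Land, *Bounding the running time of algorithms for scheduling and packing problems*, SIAM J. Discrete Math., 30 (2016), pp. 343–366.

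[17] M. Lubin, J. P. Vielma, and I. Zadik, *Mixed-integer convex representability*, Math. Oper. Res., 47 (2022), pp. 720–749.

[18] P. M. Pardalos and S. A. Vavasis, *Quadratic programming with one negative eigenvalue is NP-hard*, J. Global Optim., 1 (1991), pp. 15–22.

[19] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin, 2003.

[20] H. R. Tiwary, V. Verdugo, and A. Wiese, *On the extension complexity of scheduling*, arXiv:1902.10271, 2019.

[21] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks, 94 (2017), pp. 103–114.
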